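\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{\small\bf Theorem}
\newtheorem{lem}{\small\bf Lemma}
\newtheorem{prop}{\small\bf Proposition}
\newtheorem{rem}{\small\bf Remark}
\newtheorem{exam}{\small\bf Example}
\newtheorem{defi}{\small\bf Definition}
\newenvironment{pr}{\noindent{\small\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\Large\bf Expected order statistics of arbitrary ranks:\\
crossings and a sharp $\log\log$ criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $c_n$ be the number of times that the expected order statistics of two
different integrable distributions cross or coincide at sample size $n$. We prove
that $c_n=o(n)$ and $\sum_{n\le x}c_n/n^2=o(\log\log x)$, and that the last bound
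is best possible. Consequently, an integrable distribution is determined by two
consecutive expected order statistics, of arbitrary ranks, from each sample size
in a set whose reciprocal sum grows like $\log\log x$, such as the primes. It is
also determined by any proportion $1/j$ of the expected order statistics at sizes
$n_j$ with $n_{j+1}\ge2n_j$. The growth rates in both criteria are optimal. In
particular, the M\"untz condition is not sufficient when the ranks are unrestricted.
\end{abstract}

\section{Introduction}

Let $X_{1:n}\le\cdots\le X_{n:n}$ be the order statistics of $n$ independent copies
of an integrable random variable (r.v.)\ $X$. This paper concerns the following
question: which parts of the array
\[
\E X_{i:n},\qquad 1\le i\le n,
\]
determine the distribution of $X$ among all integrable distributions?

The companion question of existence was studied by Mallows (1973) and Kadane
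(1974). For one fixed $n$, Okolewski and Papadatos (2022) answered it through
binomial mixtures on the open interval $(0,1)$. As for uniqueness, it follows from
Hoeffding (1953) that infinitely many complete rows suffice. Chan (1967) and
Konheim (1971) used the extremes, and Pollak (1973) used one arbitrary entry from
\emph{every} row; see also Arnold and Meeden (1975). If the rank $i$ is fixed,
M\"untz's theorem shows that any set of sizes with $\sum1/n=\infty$ suffices; see
Huang (1975) and the review by Huang (1989).

We allow most rows to be missing, the other rows to be incomplete, and the ranks
to be arbitrary. Two consecutive entries from each row $n\in N$ turn out to suffice if
\[
\limsup_{x\to\infty}\frac1{\log\log x}\sum_{n\in N,\ n\le x}\frac1n>0 .
\]
A similar criterion holds for arbitrary subsets of the rows $n_j$, where
$n_{j+1}\ge2n_j$ (Theorem \ref{t.det}). No function of smaller order can replace
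$\log\log x$ (Theorem \ref{t.sharp}). Both criteria come from a bound on how often
the expected order statistics of two populations can cross (Theorem \ref{t.cross}).

\section{Crossings of expected order statistics}

Put $b_{k,m}(u)=\binom mk u^k(1-u)^{m-k}$. For a finite signed measure $\mu$ on
$(0,1)$, write
\[
r(k,m)=\int b_{k,m}\,d\mu,\qquad 0\le k\le m.
\]
If $X$ and $Y$ are integrable, with quantile functions $F^{-1}$ and $G^{-1}$, and
$d\mu=(F^{-1}-G^{-1})\,du$, then
\begin{equation}\label{eos}
\E X_{k+1:m+1}-\E Y_{k+1:m+1}=(m+1)\,r(k,m).
\end{equation}
The distributions of $X$ and $Y$ differ exactly when $\mu\ne0$.

\begin{defi}\rm
A \emph{crossing} of a real vector $(x_k)$ is either an entry $x_k=0$ or a pair of
adjacent entries with $x_kx_{k+1}<0$. We denote by $c_n$ the number of crossings
of $(r(k,n-1))_{k=0}^{n-1}$. In the case (\ref{eos}), this is the number of
crossings of $(\E X_{i:n}-\E Y_{i:n})_{i=1}^n$.
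\end{defi}

This way of counting is familiar from difference equations (Hartman, 1978). The
next lemma is a version of the classical variation-diminishing property (Karlin, 1968).

\begin{lem}\label{l.mono}
For $n\ge2$ we have $c_n\ge c_{n-1}$. The inequality is strict if two consecutive
entries of $(r(k,n-1))_k$ vanish.
\end{lem}
\begin{pr}
Let $x_k=r(k,n-1)$ and $y_k=r(k,n-2)$. Each $y_k$ is a combination of $x_k$ and
$x_{k+1}$ with positive coefficients. We assign a crossing of $x$ to each crossing
of $y$.

If $y_k=0$, then either $x_kx_{k+1}<0$, and we take this pair, or
$x_k=x_{k+1}=0$, and we take $x_k$. If $y_ky_{k+1}<0$ and $x_{k+1}=0$, we take
$x_{k+1}$; both its neighbours are nonzero. If $y_ky_{k+1}<0$ and $x_{k+1}\ne0$,
then $y_jx_{k+1}<0$ for one $j\in\{k,k+1\}$. Hence $x_jx_{j+1}<0$, and we take
this pair.

In the last case $y_j$ is opposite in sign to exactly one of $x_j,x_{j+1}$, so $j$
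determines $k$. Thus the assignment is injective. It never takes the last zero in
a run of two or more zeros.
\end{pr}

For $I\subset(0,1)$, let $Z(I,m)$ be the number of $k$ with $k/m\in I$ such that
$r(k,m)r(k+1,m)\le0$ or $r(k,m)r(k-1,m)\le0$. Consider the layers
\[
L_i=\{u:\ 2^{-i-1}\le\min(u,1-u)\le2^{-i}\},\qquad i=1,2,\ldots
\]
The following estimate is the core of the paper. Its proof occupies the two appendices.

\begin{prop}\label{p.main}
Let $\mu\ne0$ be a finite signed measure on $(0,1)$. Let $\M$ be a set of positive
integers in which each element is at least twice the preceding one. Then
\[
W_i:=\sum_{m\in\M}\frac{Z(L_i,m)}m
\]
is finite for every $i$, and $W_i\to0$ as $i\to\infty$.
\end{prop}

\begin{theo}\label{t.cross}
Let $X$ and $Y$ be integrable r.v.'s with different distributions. For every
sequence of sample sizes with $n_{j+1}\ge2n_j$,
\begin{equation}\label{lac}
\sum_{j\le J}\frac{c_{n_j}}{n_j}=o(\log J).
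\end{equation}
Moreover, $c_n=o(n)$ and
\begin{equation}\label{loglog}
\sum_{n\le x}\frac{c_n}{n^2}=o(\log\log x).
\end{equation}
\end{theo}
\begin{pr}
We may assume $n_1\ge2$, and take $\M=\{n_j-1\}$. Let $i_0=\lceil\log_2J\rceil$.
At most $2m/J$ integers $0<k<m$ satisfy $\min(k/m,1-k/m)\le2^{-i_0}$. Hence
\[
c_{m+1}\le3+\frac{2m}J+\sum_{i<i_0}Z(L_i,m).
\]
The sum in (\ref{lac}) is therefore at most $5+\sum_{i<i_0}W_i=o(\log J)$.

If $c_n\ge\delta n$ infinitely often for some $\delta>0$, a sparse subsequence
contradicts (\ref{lac}). Finally, (\ref{loglog}) follows from (\ref{lac}) with
$n_j=2^j$, because $c_n$ is nondecreasing.
\end{pr}

\section{Characterizations with arbitrary ranks}

\begin{theo}\label{t.det}
Each of the following collections determines the distribution of $X$ among all
integrable distributions.
\smallskip

\noindent{\rm(i)} The numbers $\E X_{i:n_j}$, $i\in S_j$, $j\ge1$, where
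$n_{j+1}\ge2n_j$ and $S_j\subset\{1,\ldots,n_j\}$ are arbitrary sets with
\begin{equation}\label{c1}
\limsup_{J\to\infty}\frac1{\log J}\sum_{j\le J}\frac{|S_j|}{n_j}>0.
\end{equation}
If $S_j\subset[\varepsilon n_j,(1-\varepsilon)n_j]$ for a fixed $\varepsilon>0$,
then {\rm(\ref{c1})} can be weakened to $\sum_j|S_j|/n_j=\infty$.
\smallskip

\noindent{\rm(ii)} The numbers $\E X_{i_n:n}$ and $\E X_{i_n+1:n}$, $n\in N$, where
the ranks $1\le i_n<n$ are arbitrary and
\begin{equation}\label{c2}
\limsup_{x\to\infty}\frac1{\log\log x}\sum_{n\in N,\ n\le x}\frac1n>0.
\end{equation}
\end{theo}
\begin{pr}
Suppose that $Y$ has a different distribution and gives the same numbers.

In case (i), $c_{n_j}\ge|S_j|$, contrary to (\ref{lac}). Under the additional
restriction on the ranks, all but finitely many of the ratios $(i-1)/(n_j-1)$ lie
in finitely many layers. Proposition \ref{p.main} then gives
$\sum|S_j|/n_j<\infty$.

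In case (ii), Lemma \ref{l.mono} gives $c_n\ge|N\cap[1,n]|$. Thus
\[
\sum_{n\le x}\frac{c_n}{n^2}\ge\sum_{n\in N,\ n\le x}\frac1n-1,
\]
contrary to (\ref{loglog}).
\end{pr}

\begin{exam}\rm
For each $n=2^j$, any $\lceil\delta n/\log n\rceil$ of the $n$ expected order
statistics suffice, where $\delta>0$ is small and fixed. So does any fixed positive
proportion of them for infinitely many $n$.
\end{exam}

\begin{exam}\rm
The odd primes satisfy (\ref{c2}). Hence any two consecutive expected order
statistics from each sample of odd prime size determine the distribution. One from
each sample may not do so, since the expected medians vanish for every integrable
distribution symmetric about $0$.
\end{exam}

We now show that the rates in Theorems \ref{t.cross} and \ref{t.det} are optimal.

\begin{theo}\label{t.sharp}
Let $\psi(x)>0$ tend to $0$ as $x\to\infty$. There exist bounded r.v.'s $X$ and $Y$,
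with different distributions, having both of the following properties.
\smallskip

\noindent{\rm(i)} Their expected order statistics agree on sets of ranks $S_j$ at
sizes $n_j$, where $n_{j+1}\ge2n_j$, $\sum_j|S_j|/n_j=\infty$, and
\[
\sum_{j\le J}|S_j|/n_j\ge\psi(J)\log J\quad\mbox{for infinitely many }J.
\]

\noindent{\rm(ii)} Their expected order statistics agree at two consecutive ranks
for every size in a set $N$, where $\sum_{n\in N}1/n=\infty$ and
\[
\sum_{n\in N,\ n\le x}1/n\ge\psi(x)\log\log x\quad\mbox{for arbitrarily large }x.
\]
\end{theo}
\begin{pr}
We construct $h=F^{-1}-G^{-1}$ in rounds. At the start of a round, $h$ has bounded
variation, vanishes on some interval $(0,\beta)$, and is orthogonal to a
finite-dimensional space $U$ of polynomials. Initially
$h=1_{[1/2,3/4)}-1_{[3/4,1]}$, and $U$ consists of the constants.

Let $M=\lceil120/\beta\rceil$, and let $p$ be a large integer. For integers
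$\sqrt p\le t\le p$ put
\[
u_t=e^{-20t},\quad k_t=8^{p-t}p^2,\quad m_t=Mtk_t,\quad
\omega_t=\exp\Big(-10\sum_{i=t}^pk_i\Big).
\]
Then $e^{-12k_t}\le\omega_t\le e^{-10p^2}$. Let $E_t$ be the span of the
$b_{k,m_t}$ with $k_t\le k\le2k_t$, and put $\|g\|_t=\max_{[u_t,2u_t]}|g|$.

Every $g_t\in E_t$ has the form $u^{k_t}(1-u)^{m_t-2k_t}P(u)$ with $\deg P\le k_t$.
For large $p$ we have $(1-u)^{m_t}\ge e^{-k_t}$ on $[u_t,2u_t]$. Chebyshev's bound
for the growth of polynomials gives
$|P(u)|\le(6\max\{1,u/u_t\})^{k_t}\|P\|_t$ on $[0,1]$. Therefore
\[
|g_t(u)|\le\Big(17\,\frac u{u_t}\max\Big\{1,\frac u{u_t}\Big\}\Big)^{k_t}
(1-u)^{m_t/2}\,\|g_t\|_t .
\]
We have $\omega_i/\omega_t\le e^{10k_t(i-t)}$ for $i>t$, and
$\omega_i/\omega_t\le e^{-80k_t(t-i)}$ for $i<t$. It follows that
\[
\omega_i\|g_t\|_i\le e^{-6|i-t|}\,\omega_t\|g_t\|_t,\qquad
\max_{[\beta,1]}|g_t|\le\omega_t\|g_t\|_t .
\]
Hence, for $g=\sum_tg_t$,
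\[
\max_{[\beta,1]}|g|\le\sum_t\omega_t\|g_t\|_t\le2\sum_t\omega_t\|g\|_t .
\]
Let $\|g\|_*=\max_{u_p\le u\le1}|\int_{u_p}^ug|$. Markov's inequality, applied to
this primitive, gives $\|g\|_t\le2(Mp^38^p+1)^2e^{20p}\|g\|_*$. (For both polynomial
inequalities see Borwein and Erd\'elyi, 1995.) Consequently,
\begin{equation}\label{small}
\max_{[\beta,1]}|g|\le\varepsilon_p\|g\|_*,\qquad\mbox{where }\varepsilon_p\to0.
\end{equation}

Since $U$ has finite dimension, there is a constant $C_U$, independent of $p$, such
that every $g_0\in U$ satisfies
\[
\|g_0\|_\infty\le C_U\max_{\beta\le u\le1}\Big|\int_\beta^ug_0\Big|
\le C_U\big(2\|g_0+g\|_*+\varepsilon_p\|g\|_*\big).
\]
For large $p$ this implies $\|g\|_*\le(2+4C_U)\|g_0+g\|_*$. By (\ref{small}),
\[
\Big|\int(g_0+g)h\Big|=\Big|\int gh\Big|\le C'\varepsilon_p\|g_0+g\|_*,
\]
with $C'$ independent of $p$. The Hahn--Banach theorem now provides a measure $\rho$
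on $[u_p,1]$, of total variation at most $C'\varepsilon_p$, such that
\[
\widetilde h(u)=h(u)-\rho((u,1])\,1_{[u_p,1]}(u)
\]
is orthogonal to $U+\sum_tE_t$. The next round starts from $\widetilde h$, this
larger space, and $\beta=u_p$.

Choose the successive values of $p$ so large that the total variations of the
measures $\rho$ have sum below $1/2$. The limit $h$ is then nonzero, has bounded
variation, and is orthogonal to all the spaces used. It equals a.e.\ the difference
of two bounded quantile functions, which define $X$ and $Y$.

By (\ref{eos}), the expected order statistics agree at $k_t+1$ consecutive ranks for
the size $m_t+1$. For large $p$, these sizes have ratios at least $2$, and all are
more than twice the sizes used earlier. The round adds at least
$\sum_t1/(Mt)\ge(\log p)/(3M)$ to the sum in (i). At its end, the total number $J$
of sizes lies between $p/2$ and $2p$.

By the recurrence used in Lemma \ref{l.mono}, two consecutive ranks agree for each
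of the $k_t$ sizes $m_t-k_t+2,\ldots,m_t+1$. Thus the round adds at least
$(\log p)/(6M)$ to the sum in (ii), and its largest size $x$ satisfies
$p\le x\le e^{3p}$. Since $M$ is fixed before $p$ is chosen, both assertions follow
on taking $p$ large enough in each round.
\end{pr}

\begin{rem}\rm
The ranks in Theorem \ref{t.sharp} are intermediate: $i\to\infty$ and $i/n\to0$.
Conditions (\ref{c1}) and (\ref{c2}) are optimal as growth conditions that apply to
all choices of ranks. They are not necessary for a particular choice, and we do not
describe all determining subsets of the array.
\end{rem}

The same results hold for the binomial mixtures considered by Okolewski and
Papadatos (2022).

\begin{theo}
Theorems {\rm\ref{t.cross}--\ref{t.sharp}} remain true for r.v.'s $V$ with values in
$(0,1)$, when the probabilities $\E\,b_{i-1,n-1}(V)$ replace the numbers $\E X_{i:n}$.
\end{theo}
\begin{pr}
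In the first two proofs, take $\mu$ to be the difference of the two mixing
distributions. In the third we have $\int h=0$, so the positive and negative parts
of $h$ are the same multiple of two probability densities.
\end{pr}

\appendix

\section{Two lemmas on analytic functions}

From now on $C$ and $c$ denote positive absolute constants, which may change from
line to line. Put
\[
y(u)=-\log(1-u),\qquad\xi(u)=\log\frac u{1-u},
\]
\[
K(\theta,u)=\theta\log\frac\theta u+(1-\theta)\log\frac{1-\theta}{1-u}.
\]
We shall use the elementary relations
\begin{gather}
b_{k,m}(u)=b_{k,m}(\theta)
\exp\big\{-mK(\theta,u)+(k-m\theta)(\xi(u)-\xi(\theta))\big\},\label{tilt}\\
\frac{(u-\theta)^2}{2\max\{u,\theta\}}\le K(\theta,u)\le\frac{(u-\theta)^2}{u(1-u)}.
\label{KL}
\end{gather}

As in the function-theoretic proofs of M\"untz's theorem, we pass to a bounded
analytic function on a half-plane. For a signed measure $\nu$ on $(0,1)$ with
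$\|\nu\|\le1$, let $\widehat\nu(\tau)=\int e^{-\tau y(u)}\,d\nu(u)$. Define its
\emph{edge function} by
\[
\ell(R)=\inf\Big\{\frac{-\log|\widehat\nu(\tau)|}{\Re\tau}:\
\Re\tau>0,\ |\tau|\le R\Big\}.
\]
This function is nonincreasing, and $\ell\equiv\infty$ if $\nu=0$. If $\gamma$ is the
left endpoint of the support of $\nu\neq0$, then
\begin{equation}\label{limit}
\ell(R)\downarrow y(\gamma)\qquad(R\to\infty).
\end{equation}
Indeed, $\ell\ge y(\gamma)$ is clear. If $\ell\ge y_0$ everywhere, the entire function
$\int_{y\le y_0}e^{\tau(y_0-y)}d\nu$ is bounded by $2$. It is then constant, so $\nu$
vanishes on $\{y<y_0\}$.

The first lemma represents a row of Bernstein integrals by a bounded analytic
function. It also shows that this function can be small only if the edge moves.

\begin{lem}\label{l.edge}
Let $0<\theta<\beta<1$ and $m\ge1$, and put
\[
\kappa=\beta-\theta,\qquad d=y(\beta)-y(\theta),\qquad\sigma=m\kappa/\beta .
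\]
Assume that $\ell(30\sigma)\ge y(\beta)$, and that $\ell(R)\ge y(\beta)-d/40$ for some
$R\ge100m$. Then there is a function $A$, analytic and bounded by $C$ on $|x|\le1/2$
and real for real $x$, with the following properties.
\smallskip

\noindent{\rm(i)} If $0\le k\le m$ is an integer and $x=(k-m\theta)/(m\kappa)$ satisfies
$|x|\le1/2$, then
\[
\Big|\int b_{k,m}\,d\nu-b_{k,m}(\beta)A(x)\Big|\le C\,2^{-Rd/40}.
\]

\noindent{\rm(ii)} If $|A(x)|\le e^{-D}$ for $|x|\le1/4$, where $D\le10^{-10}\sigma d$, then
\[
D\le C+C\sigma\big(\ell(\sigma)-y(\beta)\big).
\]
\end{lem}
\begin{pr}
Use the variable $z=y(u)-y(\beta)$, and set
\[
\varphi(z)=\beta(\xi(u)-\xi(\beta)),\quad
q(z)=\frac{\beta z-\theta\varphi(z)}\kappa,\quad
p_x(z)=e^{-\sigma q(z)+x\sigma\varphi(z)}.
\]
Then $b_{k,m}(u)=b_{k,m}(\beta)p_x(z)$. Also $\varphi'=\beta/u$ and
$q'=1+\theta(u-\beta)/(\kappa u)$, so $0\le\varphi(z)\le z\le q(z)$ for $z\ge0$.
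For complex $|z|\le d$ we have
$|u-\beta|\le(1-\beta)(e^{|z|}-1)\le\kappa|z|/d$. Hence
\begin{equation}\label{near}
|\varphi'(z)-1|\le2|z|/d,\qquad|q'(z)-1|\le2|z|/d\qquad(|z|\le d/2).
\end{equation}

Let $\delta=d/40$. The entire function $\Phi(\tau)=\int_{z\le0}e^{-\tau z}d\nu$ is
bounded by $1$ for $\Re\tau\le0$. For $\Re\tau>0$ it differs from
$e^{\tau y(\beta)}\widehat\nu(\tau)$ by at most $1$. Thus $|\Phi|\le2$ on
$|\tau|\le30\sigma$, and $|\Phi(\tau)|\le2e^{\delta|\tau|}$ on $|\tau|\le R$.
By Cauchy's estimates, the moments $M_j=\int_{z\le0}z^jd\nu$ satisfy
\[
|M_j|\le
\begin{cases}
2\,j!\,(30\sigma)^{-j}&\mbox{for all }j\ge0,\\
2e\sqrt j\,\delta^j&\mbox{for }1\le j\le R\delta,\\
2\,j!\,(e/R)^j&\mbox{for }j>R\delta.
\end{cases}
\]
For a function $f$, bounded on $z>0$ and with Taylor coefficients $f_j$ at $0$, define
\[
\Lambda f=\int_{z>0}f\,d\nu+\sum_{j\le R\delta}f_jM_j .
\]
This functional has two properties.

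(a) Suppose that $|f|\le1$ on $z>0$, and that $f$ is analytic on $|z|\le4\delta$ with
$|f(z)|\le e^{3\sigma|z|}$ there. Then $|\Lambda f|\le C$. Indeed,
$|f_j|\le(3e\sigma/j)^j$ for $j\le12\sigma\delta$, and $|f_j|\le(e/(4\delta))^j$ for
larger $j$. Apply the first and the second bound on $M_j$, respectively.

(b) If $f$ is entire and $|f(z)|\le e^{2m|z|}$, then
$|\int f\,d\nu-\Lambda f|\le C2^{-R\delta}$. This follows from $|f_j|\le(2em/j)^j$ and
the third bound on $M_j$.

Put $A(x)=\Lambda p_x$. By (\ref{near}) and (a), $|A|\le C$ on $|x|\le1/2$. For $k$ as
in (i) we have $p_x(z)=(u/\beta)^ke^{-(m-k)z}$, with $k\le m\beta$ and
$|u/\beta|\le e^{|z|/\beta}$. So (b) proves (i).

For (ii) we may assume that $D$ is large. Put
\[
\varepsilon=10^{-5},\qquad l=\lfloor D/7\rfloor,\qquad
\varrho=l/(\varepsilon\sigma)\le\varepsilon d,
\]
and fix $\tau$ with $|\tau-\sigma|\le\varepsilon\sigma$. By (\ref{near}), $\varphi$ is
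injective on $|z|\le4\delta$, and its inverse maps $|w|\le\varrho$ into
$|z|\le2\varrho$. Define $H$ by $H(\varphi(z))=e^{\sigma q(z)-\tau z}$. For
$|z|\le2\varrho$,
\[
|\sigma q(z)-\tau z|\le\sigma|z|^2/d+\varepsilon\sigma|z|\le6l .
\]
Thus the Taylor coefficients of $H$ satisfy $|H_i|\le e^{6l}\varrho^{-i}$. Let
\[
P(w)=\sum_{i<l}H_iw^i,\qquad g(z)=e^{-\tau z}-e^{-\sigma q(z)}P(\varphi(z)).
\]
We estimate $g$ on the disc $|z|\le4\delta$ and on the ray $z>0$.
Where $|\varphi|\le e^{-7}\varrho$, the Taylor remainder gives
$|g|\le2e^{-l}|e^{-\sigma q}|$. Elsewhere $l\le\sigma|\varphi|/90$, so
$|P(\varphi)|\le e^{7l+\varepsilon\sigma|\varphi|}\le e^{-l+\sigma|\varphi|/10}$ and
\[
|g|\le e^{-l+\sigma|\varphi|/10}\big(|e^{-\tau z}|+|e^{-\sigma q}|\big).
\]
Hence (a) applies to $e^lg/2$, and $|\Lambda g|\le Ce^{-l}$.

Next, $\Lambda(e^{-\sigma q}\varphi^i)=\sigma^{-i}A^{(i)}(0)$ has modulus at most
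$e^{-D}i!\,(4/\sigma)^i$. Therefore
\[
|\Lambda(e^{-\sigma q}P(\varphi))|\le e^{6l-D}\sum_{i<l}(4\varepsilon)^i\le2e^{-l}.
\]
Applying (b) to $e^{-\tau z}$, we obtain
$|e^{\tau y(\beta)}\widehat\nu(\tau)|\le Ce^{-l}$.

The function $-\log|e^{\tau y(\beta)}\widehat\nu(\tau)|$ is nonnegative and
superharmonic on the half-disc $\{|\tau|<30\sigma,\ \Re\tau>0\}$. We have shown that it
is at least $l-C$ on $|\tau-\sigma|\le\varepsilon\sigma$. By Hopf's lemma and scaling,
the harmonic measure of this small disc is at least $c\Re\tau/\sigma$ at points with
$|\tau|\le\sigma$. Consequently $\ell(\sigma)\ge y(\beta)+c(l-C)/\sigma$.
\end{pr}

For $D\ge1$, call a function $a\not\equiv0$ \emph{$D$-doubling} if it is analytic on
$|t|\le2$, real for real $t$, and
\[
\max_{|t|\le2}|a|\le e^D\max_{|t|\le1}|a| .
\]
By Jensen's formula, such a function has at most $CD$ zeros in $|t|\le7/4$.

\begin{lem}\label{l.two}
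There is an absolute constant $C_0$ with the following property. If $a_1,a_2$ are
$D$-doubling and $\lambda\ge C_0D$, then $a_1(t)+e^{-\lambda t}a_2(t)$ has at most
$C(D+\log\lambda)$ zeros in $[-1,1]$.
\end{lem}
\begin{pr}
Apply Rolle's theorem to $e^{-\lambda t}a_2/a_1$. The closed interval between two
consecutive zeros of the sum contains a zero of $a_1$ or of
\[
w=a_1a_2'-a_1'a_2-\lambda a_1a_2 .
\]
To count the zeros of $w$, we may normalize so that $\max_{|t|\le1}|a_i|=1$.

Write $a_i=e^{g}\prod(t-t_j)$, the product being over the zeros in $|t|\le7/4$. Then
$\Re g\le CD$ on that disc, and $\Re g\ge-CD$ at some point with $|t|\le1$. Harnack's
inequality gives $|\Re g|+|g'|\le CD$ on $|t|\le1$. Hence the integral of
$\big|\log|a_i|\big|+|a_i'/a_i|$ over the unit disc is at most $CD$.

So there is a point $t_0$ in the unit disc at which $|a_i|\ge e^{-CD}$ and
$|a_i'/a_i|\le CD$ for both $i$. For large $C_0$ we get $|w(t_0)|\ge e^{-CD}$. Since
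$|w|\le C\lambda e^{2D}$ on $|t|\le3/2$, Jensen's formula completes the proof.
\end{pr}

\section{Proof of Proposition \ref{p.main}}

We may assume $\|\mu\|\le1$. By the symmetry $u\mapsto1-u$, it suffices to treat
$(0,1/2]$. Divide each interval $[2^{-i-1},2^{-i}]$ into $1000$ equal closed
intervals, called \emph{roots}, and bisect these repeatedly. For any resulting
interval $I$, let $\theta$ be its centre and put
\[
s=s(I)=|I|^2/\theta .
\]
Note that $|I|\le\theta/1000$.

We define stopping times. Put $T_0(I)=1$ for a root, and otherwise $T_0(I)=T(I')$,
where $I'$ is the parent of $I$. Let $T(I)$ be the least integer
$n\ge\max\{T_0(I),|I|^{-3}\}$ such that
\[
|r(l,n)|>e^{-ns}\quad\mbox{for some $l$ with }|l/n-\theta|\le21|I|,
\]
and let $T(I)=\infty$ if there is none. Call $m$ \emph{active} for $I$ if
$T_0(I)\le m<T(I)$. For each $m$, every root is covered by those of its descendants,
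itself included, for which $m$ is active. Put
\[
W(I)=\sum_{m\in\M\ \mathrm{active}}\frac{Z(I,m)}m .
\]
We shall prove the following statements.
\begin{itemize}
\item[(A)] If $I$ is not a root, then $W(I)\le Cs\log^2(1/|I|)$.
\item[(B)] If $I$ is a root, then $W(I)<\infty$.
\item[(C)] Along the roots, $W(I)\to0$ as $\theta\to0$.
\end{itemize}
A root $I$ has $2^g$ descendants in generation $g$, and for each of them
$s\le C4^{-g}s(I)$. By (A), its proper descendants contribute at most
$C\theta\log^2(1/\theta)$ in total. Thus (A)--(C) imply the proposition.

If $I$ is not a root and $m_0=T_0(I)<\infty$, then $m_0\ge|I|^{-3}/8$, so $m_0s\ge1$.
The definition of the stopping time of the parent gives an integer $k_0$ with
\begin{equation}\label{start}
|k_0/m_0-\theta|\le43|I|,\qquad|r(k_0,m_0)|>e^{-5m_0s}.
\end{equation}

\subsection*{Step 1: A bound for a single row}

We claim that, for every active $m$,
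\begin{equation}\label{crude}
Z(I,m)\le Cms .
\end{equation}
Always $Z(I,m)\le2\theta m$. So we may assume that $\theta/|I|$ exceeds a large absolute
constant. In particular, $I$ is not a root.

We have $r(k_0,m_0)=\sum_kP_k\,r(k,m)$, where
\[
P_k=\binom k{k_0}\binom{m-k}{m_0-k_0}\Big/\binom m{m_0}\le e^{-m_0K(k_0/m_0,\,k/m)}
\]
by Hoeffding's (1963) bound for sampling without replacement. By (\ref{KL}), there is
an absolute constant $C'\ge1$ such that $P_k\le e^{-6m_0s}$ whenever
$|k/m-\theta|>C'|I|$. Since $\sum_k|r(k,m)|\le1$, (\ref{start}) yields an index $k$ with
\[
|k/m-\theta|\le C'|I|,\qquad|r(k,m)|\ge\frac{e^{-5ms}}{2(m+1)}\ge e^{-Cms}.
\]

Put $t_k=(k-m\theta)/(m|I|)$. By (\ref{tilt}), $r(k,m)=b_{k,m}(\theta)f(t_k)$, where
\[
f(t)=\int\exp\big\{-mK(\theta,u)+tm|I|(\xi(u)-\xi(\theta))\big\}\,d\mu(u).
\]
This function is analytic for $|t|<\theta/|I|$, and there
\[
|f(t)|\le e^{mK(\theta+|I|\Re t,\,\theta)}\le e^{2ms|t|^2}.
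\]
It has modulus at least $e^{-Cms}$ at a point of $[-C',C']$. By Jensen's formula it has
at most $Cms$ zeros in $[-1,1]$. Each $k$ counted by $Z(I,m)$ produces a zero in
$[t_{k-1},t_{k+1}]$, and (\ref{crude}) follows.

\subsection*{Step 2: Splitting the measure}

Fix $I$ and a number $\Delta\ge C_1s$, to be chosen in Step 5. Put
\[
B=C_2(1+\Delta)/|I| .
\]
Here $C_1,C_2$ are large absolute constants. By (\ref{KL}), we may assume that
$K(\theta,\beta)\ge\Delta/10$ implies $|\beta-\theta|\ge250|I|$.

If $T(I)<\infty$, let $n$ be the largest integer with $2n<T(I)$. Otherwise let $n$ be
arbitrary; our bounds will be uniform in $n$, and we shall let $n\to\infty$. Let $\M'$
be the set of active $m\in\M$ with
\[
B^3\le m\le n/B^4 .
\]
There are at most $C\log B$ elements of $\M$ below $B^3$. When $T(I)<\infty$, the same
holds for those between $n/B^4$ and $T(I)$. By (\ref{crude}), these rows contribute at
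most $Cs\log B$ to $W(I)$. It remains to sum over $\M'$, which we may assume nonempty.

Let $\chi_+$ be the sum of the $b_{l,n}$ with $l/n>\theta+20|I|$, and $\chi_-$ the sum
of those with $l/n<\theta-20|I|$. Let $\nu_+$ be the restriction of $\chi_+\mu$ to
$u\ge\theta+12|I|$, and $\nu_-$ the restriction of $\chi_-\mu$ to $u\le\theta-12|I|$.
By the Chernoff bound and (\ref{KL}), each restriction discards total variation at most
$e^{-ns}$.

Now let $|l/n-\theta|\le20|I|$, $1\le m\le n/B^4$ and $0\le k\le m$. The product
$b_{k,m}b_{l,n}$ equals $b_{k+l,m+n}$ times a constant in $(0,1]$. Moreover,
$(k+l)/(m+n)$ lies within $21|I|$ of $\theta$, and
$\max\{T_0(I),|I|^{-3}\}\le m+n<T(I)$. So the $\mu$-integral of this product has modulus
at most $e^{-ns}$. For all such $k$ and $m$ we conclude that
\begin{equation}\label{cut}
\Big|r(k,m)-\int b_{k,m}\,d(\nu_++\nu_-)\Big|\le(n+3)e^{-ns}\le e^{-mB}.
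\end{equation}

\subsection*{Step 3: The motion of the edges}

We describe the right side. For the left side, the same definitions are applied after
the reflection $u\mapsto1-u$, $\theta\mapsto1-\theta$, $k\mapsto m-k$.

Let $\ell_+$ be the edge function of $\nu_+$, and $d_+(R)=\ell_+(R)-y(\theta)$. Let
$K_+(R)\in(0,\infty]$ be the value of $K(\theta,u)$ at the point where
$y(u)=\ell_+(R)$. Both $d_+$ and $K_+$ are nonincreasing. Let $v_+$ be the total
variation of $\min\{K_+(R),\Delta\}$ over $R\ge B^2$.

Regarded as a function of $d=y(u)-y(\theta)$, $K(\theta,u)$ has derivative
\begin{equation}\label{der}
1-\theta/u,\quad\mbox{which is increasing, concave, at most $1$, and $0$ at }d=0.
\end{equation}
Call the intervals $[1.02^i,1.02^{i+1})$, $i\in\mathbb Z$, \emph{classes}. For
$m\in\M'$, say that the right side is
\begin{itemize}
\item \emph{far} if $K_+(mB^3)\ge\Delta$;
\item \emph{steady} if $K_+(m|I|)<\Delta$ and $d_+(m|I|)$, $d_+(mB^3)$ lie in the same
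class.
\end{itemize}
Whenever $K_\pm(R)<\Delta$, we have $12|I|\le d_\pm(R)\le(1+\Delta)/\theta\le B$. This
range meets at most $C\log B$ classes. A given $R$ lies in at most $C\log B$ of the
intervals $[m|I|,mB^3]$, $m\in\M$. Hence, apart from at most $C\log^2B$ values of
$m\in\M'$, each side is far or steady. Call the remaining values \emph{regular}.

For regular $m$ we apply Lemma \ref{l.edge} to each side, with $R=mB^3$. On a far side
choose $\beta$ with $K(\theta,\beta)=\Delta$. On a steady side, let $\alpha$ be the
derivative (\ref{der}) at the upper end of the class, and choose $\beta$ by
\[
y(\beta)=\ell_+(30\alpha m).
\]
Then $12|I|\le\alpha\le1$ and $\alpha m/2\le\sigma\le\alpha m$. The hypotheses of the
lemma hold in both cases. We obtain points $\beta_-<\theta<\beta_+$ and functions $A_\pm$.

Let $c_0>0$ be a small absolute constant. Put $D_\pm=0$ on a far side. On a steady side put
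\[
D_\pm=\min\Big\{c_0ms,\ \Big(-\log\max_{|x|\le1/4}|A_\pm(x)|\Big)^+\Big\}.
\]
Since $\sigma d\ge mK(\theta,\beta)\ge ms$, Lemma \ref{l.edge}(ii) and convexity give, on
a steady right side,
\[
\frac{D_+}m\le\frac Cm+C\big(K_+(\alpha m/2)-K_+(30\alpha m)\big).
\]
Within one class $\alpha$ is constant, so the intervals $[\alpha m/2,30\alpha m]$ have
bounded overlap. Intervals belonging to different classes are disjoint. Therefore
\begin{equation}\label{tele}
\sum_{m\ \mathrm{regular}}\frac{D_++D_-}m\le Cs+C(v_++v_-).
\end{equation}

\subsection*{Step 4: Crossings in a regular row}

In this step we assume that
\begin{equation}\label{hyp}
\min\{K_+(mB^3),K_-(mB^3)\}\le\Delta/10\qquad\mbox{for all }m\in\M',
\end{equation}
and prove that, for regular $m$,
\begin{equation}\label{fine}
Z(I,m)\le C\big(D_++D_-+\log(mB)\big).
\end{equation}
By (\ref{crude}), we may suppose $D_\pm<c_0ms$. Note that $ms\ge B$ is large.

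We have $K(\theta,\beta)=\int_\theta^\beta(u-\theta)\xi'(u)\,du$. On each of
$[3\theta/4,\theta]$ and $[\theta,5\theta/4]$, the function $\xi'$ varies by a factor of
at most $4/3$. It follows that
\begin{equation}\label{avg}
K(\theta,\beta)\ge\frac{3a}8\,|I|\,|\xi(\beta)-\xi(\theta)|
\quad\mbox{if }|\beta-\theta|\ge a|I|,\ \ 0<a\le250 .
\end{equation}
Put
\[
\kappa_\pm=|\beta_\pm-\theta|\ge12|I|,\quad H_\pm=K(\theta,\beta_\pm),\quad
\lambda_\pm=m|I|\,|\xi(\beta_\pm)-\xi(\theta)| .
\]
By (\ref{avg}), (\ref{KL}) and the convexity of $K(\theta,\cdot)$,
\begin{equation}\label{sizes}
ms\le\lambda_\pm\le mH_\pm/4,\qquad s\kappa_\pm/|I|\le H_\pm\le\Delta .
\end{equation}
Let $a_\pm(t)=A_\pm(\pm t|I|/\kappa_\pm)$, which is analytic on $|t|\le2$. At the nodes
$t=t_k\in[-1,1]$, define $E(t)$ by
\begin{equation}\label{rep}
\frac{r(k,m)}{b_{k,m}(\theta)}
=e^{-mH_++\lambda_+t}a_+(t)+e^{-mH_--\lambda_-t}a_-(t)+E(t).
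\end{equation}
Here $b_{k,m}(\theta)\ge e^{-2ms}/(m+1)$. So (\ref{tilt}), (\ref{cut}) and Lemma
\ref{l.edge}(i) give $|E(t_k)|\le Ce^{Cm-mB}$. Extend $E$ by Lagrange interpolation. The
nodes have spacing $1/(m|I|)$, so on $|t|\le2$ this increases the bound by a factor of at
most $e^{6m|I|}$. Thus
\[
|E(t)|\le e^{-mB/2}\qquad(|t|\le2).
\]
As in Step 1, it suffices to count the zeros of the right side of (\ref{rep}) in $[-1,1]$.

On a steady side, let $M(\varrho)=\max_{|x|\le\varrho}|A_\pm|$. Then $M(1/2)\le C$ and
$M(1/4)\ge e^{-D_\pm}$. The three circles theorem gives
$M(2\varrho)\le Ce^{D_\pm}M(\varrho)$ for $\varrho\le1/4$. Hence $a_\pm$ is
$(D_\pm+C)$-doubling. By iteration and (\ref{sizes}),
\begin{equation}\label{low}
\max_{|t|\le1}|a_\pm|\ge e^{-(2D_\pm+C)\kappa_\pm/|I|}\ge e^{-mH_\pm/2}.
\end{equation}

Suppose first that both sides are steady. Absorb $E$ into the first term of (\ref{rep}).
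This changes $a_+$ on $|t|\le2$ by at most $e^{3m\Delta/2-mB/2}$, which is less than half
of the bound (\ref{low}). So the modified function is still $(D_++C)$-doubling. For small
$c_0$, Lemma \ref{l.two} applies with $\lambda=\lambda_++\lambda_-\in[2ms,mB]$, and gives
(\ref{fine}).

Suppose next that one side, say the left, is far. By (\ref{hyp}) the right side is
steady, and by (\ref{der}) we have $H_+\le1.02^2\Delta/10\le\Delta/9$. Absorb both the
second term of (\ref{rep}) and $E$ into the first term. By (\ref{sizes}), this changes
$a_+$ on $|t|\le2$ by at most $Ce^{-m\Delta/3}$. Again this is less than half of the bound
(\ref{low}). The modified function is $(D_++C)$-doubling, and (\ref{fine}) follows.

We now sum (\ref{fine}) by means of (\ref{tele}), and use (\ref{crude}) for the rows that
are not regular. Under (\ref{hyp}), the result is
\begin{equation}\label{total}
\sum_{m\in\M'}\frac{Z(I,m)}m\le Cs\log^2B+C(v_++v_-).
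\end{equation}

\subsection*{Step 5: The choice of $\Delta$}

\emph{Proof of} (A). Take $\Delta=C_1s$, and suppose that (\ref{hyp}) fails for some
$m\in\M'$. Since $m_0\le m$, we have $K_\pm(m_0B^3)>\Delta/10$. Apply Lemma
\ref{l.edge}(i) to both sides in row $m_0$, with $R=m_0B^3$ and
$K(\theta,\beta_\pm)=\Delta/10$. Here $|\beta_\pm-\theta|\ge250|I|$, so the index $k_0$
of (\ref{start}) is admissible. By (\ref{tilt}) and (\ref{avg}),
$b_{k_0,m_0}(\beta_\pm)\le e^{-m_0\Delta/20}$. Together with (\ref{cut}), this gives
\[
e^{-5m_0s}<|r(k_0,m_0)|\le Ce^{-C_1m_0s/20}+Ce^{-m_0B}.
\]
Since $m_0s\ge1$, this is impossible for large $C_1$ and $C_2$. Thus (\ref{hyp}) holds.
As $v_\pm\le\Delta$, (\ref{total}) proves (A).
\smallskip

\emph{Proof of} (B). Fix a root; we may assume $T(I)=\infty$. By (\ref{total}), it
suffices to find one $\Delta$ for which (\ref{hyp}) holds for all $n$. If there is none,
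we obtain a sequence of splittings along which $\Delta\to\infty$ and
$\ell_\pm(B^3)\to\infty$. Along this sequence,
\[
\int(1-u)^j\,d\nu_+\to0,\qquad\int u^j\,d\nu_-\to0\qquad(j=1,2,\ldots).
\]
Then (\ref{cut}) gives $r(k,m)=0$ for all $0<k<m$. So every moment of $u(1-u)\,d\mu$
vanishes, contrary to $\mu\ne0$.
\smallskip

\emph{Proof of} (C). Let $\gamma\in[0,1)$ be the left endpoint of the support of $\mu$,
and fix $\eta>0$. By (\ref{limit}), there is $\tau$ with $\Re\tau>0$ and
\[
-\log|\widehat\mu(\tau)|<(y(\gamma)+\eta)\Re\tau .
\]
By the Chernoff bound, $\|\mu-\nu_+\|\le|\mu|((0,2\theta))+e^{-ns}$. This tends to $0$ as
$\theta\to0$, uniformly in $n\ge B^4$. Hence, for all sufficiently small $\theta$,
\[
y(\gamma)\le\ell_+(R)\le y(\gamma)+\eta\qquad(R\ge B^2).
\]
Take $\Delta=10(y(\gamma)+\eta)$, which exceeds $C_1s$ for small $\theta$. By
(\ref{der}), condition (\ref{hyp}) holds and $v_+\le\eta$. If $\gamma=0$, then
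$v_-\le\Delta=10\eta$. If $\gamma>0$, then $\nu_-=0$ for small $\theta$, and $v_-=0$.

Since $s\log^2B\to0$, (\ref{total}) gives $\limsup_{\theta\to0}W(I)\le C\eta$. As $\eta$
is arbitrary, (C) follows. This completes the proof of Proposition \ref{p.main}.
\hfill$\Box$

\end{document}
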